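# Beating the Oracle in Ultra-high Dimensional Quantile Regression: The Overlap of the Active Sets Determines the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantile regression, the set of relevant covariates may change with the quantile level. Existing theory measures the difficulty of the problem by the size of these sets, and takes as its benchmark the oracle estimator that knows them. We show that the difficulty is determined by their overlap. Let $\omega$ be the expected number of covariates that are active at both of two independently drawn levels. We construct a polynomial-time estimator of the whole coefficient process whose integrated squared error is of order $(1+\omega)\log p/n$, and we prove that this rate is minimax optimal. The estimator adapts to $\omega$ and needs no minimum signal condition, no smoothness of the conditional density and no bound on the size of any active set. The oracle estimator has risk at least of order $q/n$ at a level with $q$ active covariates, so it can be beaten by a power of $n$, even when the signals are strong. We also give a bound that holds at all levels simultaneously. When each covariate is active on at most a fraction $w$ of the levels, the signal strength needed to recover almost all of the sparsity pattern is of order $(w\log p/n)^{1/2}$, which can be far below $n^{-1/2}$.

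KEY WORDS: Heterogeneous sparsity, Minimax rate, Oracle estimator, Quantile regression process, Ultra-high dimensional data

## 1 Introduction

A covariate may affect one part of a response distribution and leave the rest unchanged. Quantile regression (Koenker and Bassett, 1978) describes such effects through a coefficient vector $\beta(\tau)$ that depends on the level $\tau$. For ultra-high dimensional data, Wang, Wu and Li (2012) proposed a matching notion of sparsity, in which the active set $A(\tau)=\{j\ge1:\beta_j(\tau)\neq0\}$ is small but varies with $\tau$. Their aim was to describe the entire conditional distribution and its sparsity pattern. In their gene expression example, 23 probes were selected at each of two levels, and the two lists had only 7 in common. Their theorem concerns a single level: the oracle estimator, fitted on $A(\tau)$ alone, is a local minimizer of a nonconvex penalized loss.

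The oracle estimator has remained the benchmark. Write $q$ for the size of an active set. Belloni and Chernozhukov (2011) obtained squared error $q\log p/n$ for the $L_1$ penalty, and Wang and He (2024) proved the single-level minimax lower bound $q\log(p/q)/n$. Fan, Xue and Zou (2014) showed that local linear approximation finds the oracle estimator. Tan, Wang and Zhou (2022) reached a smoothed oracle at signal strength $(\log p/n)^{1/2}$. Over an interval of levels, Zheng, Peng and He (2015) obtained the rate $s\log n/n$, where $s=|\bigcup_\tau A(\tau)|$, and Jacobson, Ham and Sherwood (2026) improved it to the oracle rate $s/n$. None of these rates is smaller than $q/n$.

Methods that combine levels usually exploit their similarity (Zou and Yuan, 2008; Jiang, Wang and Bondell, 2013). He et al. (2016) and Hu and Cao (2026) fit several levels jointly while allowing the supports to differ. In multi-task regression with independent noise, joint estimation helps when the supports overlap strongly (Negahban and Wainwright, 2011). We know of no result showing that a changing active set improves the rate of convergence.

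This paper proves such a result. Let $\nu$ be the uniform distribution on the levels of interest, and call $w_j=\nu\{\tau:\beta_j(\tau)\ne0\}$ the *lifetime* of covariate $j$. The average size of the active sets and their *overlap* are

$$
\bar q=\int|A(\tau)|\,d\nu(\tau)=\sum_{j=1}^p w_j,\qquad
\omega=\iint|A(\tau)\cap A(u)|\,d\nu(\tau)\,d\nu(u)=\sum_{j=1}^p w_j^2 .
$$

We show that the minimax rate is $(1+\omega)\log p/n$. If the active set is constant, then $\omega=\bar q$ and this is the familiar rate. If the active set keeps changing, $\omega$ can stay bounded while $\bar q$ grows as a power of $n$. An estimator that is told nothing about the active sets is then polynomially more accurate than the oracle estimator.

The reason is that the noise in the quantile score is nearly the same at nearby levels. Its increment over a distance $h$ is of order $(h/n)^{1/2}$, as for the ordinary empirical process (Stute, 1982). The levels at which a covariate is inactive reveal this noise, so it can be subtracted at nearby levels where the covariate is active. The closest earlier idea is that of Kotekal and Gao (2023), who use sparsity and robust location estimation to remove a common noise term in an equicorrelated Gaussian sequence model.

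Here each covariate has its own unknown lifetime. Its score also contains the errors in all the other coefficients, and we assume no regularity of this contamination in $\tau$. Our main tool is a denoising map that adapts to the lifetime and enlarges an arbitrary contamination by a factor as close to one as we wish. It can therefore be alternated with gradient steps. The construction borrows two known devices: retaining more entries than necessary in iterative thresholding (Jain, Tewari and Kar, 2014), and the discrepancy principle (Morozov, 1966).

Section 2 presents the estimator and the upper bounds. Section 3 gives the lower bounds and the comparison with the oracle estimator. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Quantile Regression across Levels

### 2.1 The Methodology

We observe $n\ge3$ independent copies of $(Y,\mathbf x)$, where $\mathbf x=(X_0,\ldots,X_p)^T$ and $X_0=1$. Let $\mathcal T\subset(0,1)$ be a compact interval of positive length, with uniform distribution $\nu$. Let $\rho_\tau(u)=u(\tau-1\{u<0\})$, and let $\beta(\tau)$ minimize $E\{\rho_\tau(Y-\mathbf x^Tv)-\rho_\tau(Y)\}$. Thus $\beta(\tau)$ is a zero of the score

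$$
g_\tau(v)=E\{\mathbf x\,\psi_\tau(v)\},\qquad \psi_\tau(v)=1\{Y\le\mathbf x^Tv\}-\tau .
$$

It is the usual coefficient vector when the conditional quantiles satisfy

$$
Q_\tau(Y\mid\mathbf x)=\mathbf x^T\beta(\tau),\qquad\tau\in\mathcal T. \tag{1}
$$

The results of Section 2 do not require (1).

Put $\bar p=\max(p,n)$ and $\sigma=(\log\bar p/n)^{1/2}$. We write $\|\cdot\|$ for the Euclidean norm. For a measurable curve $\gamma:\mathcal T\to\mathbb R^{p+1}$, let

$$
\|\gamma\|_\nu^2=\int\|\gamma(\tau)\|^2d\nu(\tau),\qquad \omega(\gamma)=\sum_{j=1}^p\nu\{\gamma_j\neq0\}^2 .
$$

Let $K$ be the power of two in $[1/\sigma,2/\sigma)$. Divide $\mathcal T$ into $K$ equal cells with midpoints $\tau_1,\ldots,\tau_K$. A curve that is constant on the cells is identified with a $(p+1)\times K$ matrix $\Gamma$, whose columns are $\Gamma_1,\ldots,\Gamma_K$. For such a matrix, or for one of its rows, $\|\cdot\|_K^2$ is the sum of squared entries divided by $K$. Given a center $b$ and constants $M$ and $L$, define the convex set

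$$
\mathcal K=\{\Gamma:\ \|\Gamma_k-b\|\le M,\ \ \|\Gamma_{k+1}-\Gamma_k\|\le L/K\ \text{ for all }k\}.
$$

Let $R=\lceil\log\sigma/\log\kappa\rceil$, where $\kappa\in(0,1)$ is a constant. Form disjoint batches of sizes $n_r=\lfloor n/(2r^2)\rfloor$, $r=1,\ldots,R$, and let $\hat g_{r,\tau}$ be the empirical score in batch $r$. Start from $\Gamma=(b,\ldots,b)$. For $r=R,R-1,\ldots,1$, perform three steps.

1. Form the matrix $V$ with columns $\Gamma_k-\eta\,\hat g_{r,\tau_k}(\Gamma_k)$.
2. Apply the map $\mathcal D_{\lambda_r}$ of Section 2.2 to each row of $V$, with $\lambda_r=C_0r\sigma$.
3. Replace $\Gamma$ by the Euclidean projection of the result onto $\mathcal K$.

The final curve is the estimator $\hat\beta$. The constants $L,\kappa,\eta,C_0$ and $G$ (below) depend only on the constant $M$ of Section 2.3 and are specified in the Appendix. There are $O(\log n)$ iterations. Step 2 uses sorting and Haar transforms, and Step 3 is a second-order cone program. A feasible point within $\sigma$ of the exact projection suffices.

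### 2.2 Median Centering and a Stability Inequality

Fix a power of two $G\ge16$, suppose $K\ge G$, and put $\alpha=G^{-1/2}$. For a power of two $m\le K$, the *blocks of size $m$* are the consecutive groups of $m$ indices that partition $\{1,\ldots,K\}$.

For $G\le m\le K$ and $a>0$, define a map $S_{m,a}$ on $\mathbb R^K$ as follows. Subtract from $v$ its median on each block of size $m$, and call the result $z$. Let $t$ be the maximum of $2a$ and the $(m/G+1)$th largest of $|z_1|,\ldots,|z_K|$. Set

$$
S_{m,a}(v)_k=\operatorname{sgn}(z_k)(|z_k|-t)_+ .
$$

The output has at most $m/G$ nonzero entries.

For a block $J$ of size at least two, let $D_J\xi$ be the mean of $\xi$ on the left half of $J$ minus its mean on the right half. The noise will lie in the set

$$
\mathcal H(\lambda)=\Big\{\xi\in\mathbb R^K:\ \Big|K^{-1}\sum_k\xi_k\Big|\le\lambda,\ \ |D_J\xi|\le\lambda(|J|/K)^{1/2}\text{ for all }J\Big\}.
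$$

This set is a box in the Haar basis, so the distance to it is explicit.

Consider the candidates $\theta^{(m)}=S_{m,a_m}(v)$ for $m=G,2G,4G,\ldots,K$, where $a_m=2\lambda(m/K)^{1/2}$, together with $\theta^{(2K)}=v$. Let $\hat m$ be the smallest $m$ for which

$$
\min_{\xi\in\mathcal H(\lambda)}\|v-\theta^{(m)}-\xi\|_K\le G\lambda m/K, \tag{2}
$$

and set $\mathcal D_\lambda(v)=\theta^{(\hat m)}$. The last candidate always satisfies (2).

**Lemma 2.1** *Let $v=\theta+\xi+e$, where $\theta$ has $k_0$ nonzero entries, $\xi\in\mathcal H(\lambda)$ and $e$ is arbitrary. Then*

$$
\|\mathcal D_\lambda(v)-\theta\|_K\le(1+9\alpha)\|e\|_K+5G^3\lambda\,k_0/K .
$$

Ordinary thresholding would give $\lambda(k_0/K)^{1/2}$ in the last term. Removing the square root is what replaces $\sum_jw_j$ by $\sum_jw_j^2$.

### 2.3 Statistical Properties

The following conditions involve a single constant $M\ge2$.

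(C1) (Design) $E\exp(|X_j|/M)\le2$ for every $j$. For every unit vector $v$, $E(\mathbf x^Tv)^2\ge1/M$ and $E(\mathbf x^Tv)^4\le M^2$.

(C2) (Response) The conditional density of $Y$ given $\mathbf x$ is at most $M$. It is at least $1/M$ within distance $1/M$ of $\mathbf x^T\beta(\tau)$, for all $\tau\in\mathcal T$.

(C3) (Starting value) $\|\beta(\tau)-b\|\le M$ for all $\tau\in\mathcal T$.

The covariates may be dependent, and their distribution is unknown. The conditional density may be discontinuous and may depend on all the covariates. No moment of $Y$ is needed. One can take $b=0$ when $\|\beta(\tau)\|$ is bounded. Otherwise, Lemma 4.2 shows that an $L_1$-penalized fit on separate data supplies $b$ whenever $(1+\omega)\sigma^2\to0$.

From now on, $c$ and $C$ are positive constants depending only on $M$ and $\mathcal T$. We assume $\sigma\le\sigma_0$, where $\sigma_0$ is a sufficiently small constant of the same kind.

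The next two lemmas control the two terms $e$ and $\xi$ of Lemma 2.1.

**Lemma 2.2** *Under (C1) and (C2), there are constants $L$ and $\eta,\kappa_0\in(0,1)$, depending only on $M$, such that $\|\beta(\tau)-\beta(u)\|\le L|\tau-u|$ on $\mathcal T$ and*

$$
\|v-\eta g_\tau(v)-\beta(\tau)\|\le\kappa_0\|v-\beta(\tau)\|\quad\text{whenever }\|v-\beta(\tau)\|\le2M .
$$

**Lemma 2.3** *Assume (C1) and (C2), and let $\sigma\le h\le1$. Let $W$ be a convex combination of differences $\psi_\tau(v)-\psi_u(v')$ with nonrandom arguments satisfying $\|v-v'\|\le Lh$ and $|\tau-u|\le h$. If $h=1$, $W$ may instead be a convex combination of terms $\psi_\tau(v)$. For each $j$ and $r\le R$, the mean of $X_jW$ in batch $r$ is within $\lambda_r\sqrt h$ of its expectation with probability at least $1-2\bar p^{-7}$.*

Our main result is the following.

**Theorem 2.4** *Under (C1)–(C3), with probability at least $1-4\bar p^{-2}$,*

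$$
\|\hat\beta-\beta\|_\nu^2\le C\inf_\gamma\Big[\|\gamma-\beta\|_\nu^2+\{1+\omega(\gamma)\}\frac{\log\bar p}{n}\Big],
$$

*where the infimum is over all measurable curves. The same bound holds in expectation. In particular,*

$$
E\|\hat\beta-\beta\|_\nu^2\le C\,\frac{\log\bar p}{n}\Big\{1+\iint|A(\tau)\cap A(u)|\,d\nu(\tau)\,d\nu(u)\Big\}.
$$

REMARK. The theorem places no restriction on $|A(\tau)|$ or on the union of the active sets. Both may exceed $n$. The infimum covers coefficients that are only approximately zero. By (C1), the loss is equivalent to the mean squared error of $\mathbf x^T\hat\beta(\tau)$ over $\tau$ and a new $\mathbf x$. Under (1), the theorem therefore bounds the error in the whole conditional quantile function on $\mathcal T$.

A variant gives a guarantee at every level. It takes as input a number $w$ that separates short lifetimes from long ones, but it is not told which covariates are which. Let

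$$
q=\sup_{\tau\in\mathcal T}|A(\tau)|,\qquad q_0=|\{j\ge1:w_j>w\}|,\qquad h=4G^2w .
$$

To estimate $\beta(\tau_k)$, choose an interval $I\subset\mathcal T$ containing $\tau_k$ with $\nu(I)=h$. Run the algorithm of Section 2.1 with three changes.

* The $K$ levels consist of $K/(2G^2)$ copies of $\tau_k$ and the midpoints of $K'=K-K/(2G^2)$ equal cells of $I$.
* The second constraint in $\mathcal K$ becomes $\|\Gamma_i-\Gamma_l\|\le Lh$ for all $i,l$.
* The row map returns $\theta'=S_{K,\lambda_r\sqrt h}(v)$ if $\|v-\theta'\|_K\le G\lambda_r$, and returns $v$ otherwise.

On the $k$th cell of $\mathcal T$, let $\tilde\beta$ be the average of the final columns corresponding to the copies of $\tau_k$.

**Theorem 2.5** *Assume (C1)–(C3) and $\sigma\le w\le1/(4G^2)$. With probability at least $1-4\bar p^{-2}$, and also in expectation,*

$$
\sup_{\tau\in\mathcal T}\|\tilde\beta(\tau)-\beta(\tau)\|^2\le C(1+q_0+qw)\frac{\log\bar p}{n}.
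$$

A continuous coefficient is arbitrarily small just after it becomes active. We therefore judge a selector $\hat A(\tau)\subset\{1,\ldots,p\}$ by its false selections and by the coefficients of size at least $s$ that it misses:

$$
\mathcal E_s(\tau)=|\hat A(\tau)\setminus A(\tau)|+\big|\{j\ge1:\ j\notin\hat A(\tau),\ |\beta_j(\tau)|\ge s\}\big| .
$$

**Corollary 2.6** *Let $\hat A(\tau)=\{j\ge1:|\tilde\beta_j(\tau)|>s/2\}$. On the event of Theorem 2.5,*

$$
\sup_{\tau\in\mathcal T}\mathcal E_s(\tau)\le C(1+q_0+qw)\,\sigma^2/s^2 .
$$

Thus there is no error at any level once $s^2>C(1+q_0+qw)\sigma^2$. If $1+q_0=O(qw)$, there are only $o(q)$ errors at each level as soon as $s/(\sigma\sqrt w)\to\infty$.

## 3 Optimality and an Example

### 3.1 Minimax Lower Bounds

The lower bounds hold even when the model is correct and the covariate distribution is known. Let $\mathcal P$ be the class of distributions in which $X_1,\ldots,X_p$ are independent random signs and (1), (C2) and (C3) hold with $b=0$. Condition (C1) is then automatic. Let $\mathcal P(q,w)$ be the subclass with $|A(\tau)|\le q$ for all $\tau$ and $w_j\le w$ for all $j\ge1$. For a class $\mathcal Q$, write

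$$
\mathcal R(\mathcal Q)=\inf_{\check\beta}\sup_{P\in\mathcal Q}E_P\|\check\beta-\beta\|_\nu^2 .
$$

**Theorem 3.1** *Let $p\ge n^2$, and let $M$ be sufficiently large depending on $\mathcal T$.*

*(a) If $1\le\omega_0\le\sigma^{-2}$, then $\mathcal R(\{P\in\mathcal P:\omega\le\omega_0\})\asymp\omega_0\log p/n$.*

*(b) If $\sigma^{2/3}\le w\le1/2$ and $q\ge1/w$ is an integer, then*

$$
\mathcal R\{\mathcal P(q,w)\}\asymp\min\Big\{qw\,\frac{\log p}{n},\ \ w^{3/2}\Big(\frac{\log p}{n}\Big)^{1/2}\Big\}.
$$

*(c) In the setting of (b), suppose also that $q\le\sqrt w/\sigma$. For $s=c\,(w\log p/n)^{1/2}$, every selector satisfies*

$$
\sup_{P\in\mathcal P(q,w)}E_P\int\mathcal E_s(\tau)\,d\nu(\tau)\ge q/4 .
$$

*The single estimator $\hat\beta$ attains the rates in (a) and (b).*

REMARK. The lower bound in (a) is the classical one for sparse regression (Raskutti, Wainwright and Yu, 2011). Part (b) shows that the overlap also gives the right rate when all lifetimes are short. Its second term holds without any bound on $q$. Part (c) and Corollary 2.6 identify $(w\log p/n)^{1/2}$ as the signal strength needed to make only $o(q)$ errors. This can be as small as $(\log p/n)^{2/3}$.

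### 3.2 Comparison with the Oracle Estimator

Let $\hat\beta^o(\tau)$ minimize the empirical check loss using only the intercept and the covariates in $A(\tau)$. The next bound holds for each individual distribution.

**Proposition 3.2** *Assume (1), (C1) and (C2). If $|A(\tau)|<n$, then*

$$
E\|\hat\beta^o(\tau)-\beta(\tau)\|^2\ge c\,\{1+|A(\tau)|\}/n .
$$

When all active sets have fewer than $n$ elements and (C3) holds, it follows that

$$
\frac{E\|\hat\beta-\beta\|_\nu^2}{E\|\hat\beta^o-\beta\|_\nu^2}\le C\,\frac{(1+\omega)\log\bar p}{1+\bar q}.
$$

The following example shows that the gain does not come from shrinking undetectable coefficients. Fix a twice continuously differentiable function $\phi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, equals $1/8$ on $[1/4,3/4]$, and satisfies $|\phi'|\le1$. Divide $\mathcal T$ into $H$ intervals of length $\ell$, with left endpoints $t_1,\ldots,t_H$. Take disjoint sets $A_1,\ldots,A_H$ of $q$ covariates each. Let the covariates be independent random signs, let $U$ be an independent uniform variable on $(0,1)$, and set

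$$
Y=Q(U\mid\mathbf x),\qquad Q(u\mid\mathbf x)=u+a\ell\sum_{i=1}^H\phi\Big(\frac{u-t_i}{\ell}\Big)\sum_{j\in A_i}X_j . \tag{3}
$$

If $0<qa\le1/2$, then $1/2\le Q'\le3/2$, so $Q$ is the conditional quantile function. It maps $[0,1]$ and each of the $H$ intervals onto itself. For large $M$, the model therefore belongs to $\mathcal P(q,1/H)$.

Take $H=q\asymp n^{\delta}$ with $0<\delta<1/6$, take $a=1/(2q)$, and let $p\ge n$ grow polynomially. On the middle half of each interval there are $q$ active coefficients, each of order $n^{-2\delta}$. This is much larger than $q/\sqrt n$, so the dimension and signal conditions of Wang, Wu and Li (2012) hold at those levels. The oracle estimator has risk at least $cn^{\delta-1}$ there. Yet $\omega\le1$, and Theorem 2.5 gives squared error $O(\log n/n)$ at all levels simultaneously.

## 4 Discussions

A changing active set carries information that a fit at a single level cannot use. In the integrated risk, a covariate with lifetime $w_j$ costs $w_j^2\log p/n$, whereas it costs the oracle estimator order $w_j/n$. This does not contradict the single-level minimax bounds, because their parameter spaces allow the same covariates to be active at every level.

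The results concern rates. Our constants are large, the tuning depends on a bound $M$, and we have not studied numerical performance. Sample splitting costs only a constant factor, but a practical version should probably avoid it. The estimator in Theorem 2.4 adapts to all the lifetimes, while the one in Theorem 2.5 needs $w$. We do not know whether the pointwise rate $(1+\sum_{j\in A(\tau)}w_j)\log p/n$ is attainable under (C1)–(C3) alone.

## References

[1] Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, **39**, 82–130.

[2] Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika*, **97**, 825–838.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, **42**, 819–849.

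[5] He, Q., Kong, L., Wang, Y., Wang, S., Chan, T. A. and Holland, E. (2016). Regularized quantile regression under heterogeneous sparsity with application to quantitative genetic traits. *Computational Statistics and Data Analysis*, **95**, 222–239.

[6] Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.

[7] Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

[8] Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, **27**.

[9] Jiang, L., Wang, H. J. and Bondell, H. D. (2013). Interquantile shrinkage in regression models. *Journal of Computational and Graphical Statistics*, **22**, 970–986.

[10] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, **26**, 755–770.

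[11] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

[12] Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

[13] Morozov, V. A. (1966). On the solution of functional equations by the method of regularization. *Soviet Mathematics Doklady*, **7**, 414–417.

[14] Negahban, S. and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Transactions on Information Theory*, **57**, 3841–3863.

[15] Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, **57**, 6976–6994.

[16] Stute, W. (1982). The oscillation behavior of empirical processes. *The Annals of Probability*, **10**, 86–107.

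[17] Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B*, **84**, 205–233.

[18] Wang, L. and He, X. (2024). Analysis of global and local optima of regularized quantile regression in high dimensions: a subgradient approach. *Econometric Theory*, **40**, 233–277.

[19] Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *Journal of the American Statistical Association*, **107**, 214–222.

[20] Zheng, Q., Peng, L. and He, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. *The Annals of Statistics*, **43**, 2225–2258.

[21] Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *The Annals of Statistics*, **36**, 1108–1126.

## Appendix: Technical Proofs

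Since $n\ge\sigma^{-2}$ and $R=O\{\log(1/\sigma)\}$, we may take $\sigma_0$ so small that

$$
2G^2\le K\le n,\qquad R\le n,\qquad R^2\sigma\le1,\qquad n_r\ge n/(4r^2)\ \text{ for }r\le R .
$$

We first analyze the map $S_{m,a}$.

**Lemma 4.1** *Let $v=\theta+\xi+e$, where $\theta$ has $k_0\le m/G^2$ nonzero entries. Suppose that for each block $J$ of size $m$ there is a number $\xi_J$ with $|\xi_k-\xi_J|\le a$ for all $k\in J$. Then*

$$
\|S_{m,a}(v)-\theta\|_K\le(1+5\alpha)\|e\|_K+4a(k_0/K)^{1/2}.
$$

**Proof.** Let $c_J$ be the median of $v$ on $J$. At least $m/2-k_0\ge m/4$ indices in $J$ satisfy both $v_k\ge c_J$ and $\theta_k=0$. At these indices, $e_k\ge c_J-\xi_J-a$. Together with the symmetric argument, this gives $|c_J-\xi_J|\le a+2\|e\|/\sqrt m$. Hence

$$
|z_k-\theta_k|\le2a+e_k',\qquad e_k'=|e_k|+2\|e\|/\sqrt m . \tag{4}
$$

Among the $m/G+1$ indices with largest $|z_k|$, at least $m/(2G)$ have $\theta_k=0$. One of these has $|e_k|\le(2G/m)^{1/2}\|e\|$. By (4) and $G\ge16$,

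$$
t\le2a+(2+\sqrt{2G})\|e\|/\sqrt m\le2a+2(G/m)^{1/2}\|e\| .
$$

If $\theta_k=0$, the error in entry $k$ is at most $e_k'$, because $t\ge2a$. If $\theta_k\neq0$, it is at most $e_k'+2a+t$. The error vanishes outside a set of at most $2m/G$ indices. Therefore

$$
\|S_{m,a}(v)-\theta\|\le\|e\|+2\sqrt2\,\alpha\|e\|+(2a+t)\sqrt{k_0}\le(1+5\alpha)\|e\|+4a\sqrt{k_0}.
$$

Divide by $\sqrt K$. □

**Proof of Lemma 2.1.** Let $P_m$ be the orthogonal projection that averages over blocks of size $m$. The mean on either half of a block $J$ differs from the mean on $J$ by $|D_J\xi|/2$. Summing a geometric series gives, for $\xi\in\mathcal H(\lambda)$,

$$
\|\xi-P_m\xi\|_\infty\le2\lambda(m/K)^{1/2},\qquad\|\xi\|_\infty\le3\lambda . \tag{5}
$$

Every candidate with $m\ge G^2k_0$ satisfies

$$
\|\theta^{(m)}-\theta\|_K\le(1+5\alpha)\|e\|_K+2\lambda m/K . \tag{6}
$$

For $m\le K$ this follows from Lemma 4.1 and (5). For $m=2K$ it follows from (5) alone. We distinguish three cases.

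(1) Suppose $\hat m>G$ and $\hat m/2\ge G^2k_0$. The candidate $\hat m/2$ fails (2) and satisfies (6), so

$$
\frac{G\lambda\hat m}{2K}<\|\theta-\theta^{(\hat m/2)}+e\|_K\le(2+5\alpha)\|e\|_K+\frac{\lambda\hat m}{K}.
$$

Since $G\ge16$, we get $\lambda\hat m/K\le8\|e\|_K/G$. By (6) at $\hat m$, the error is at most $(1+5\alpha+16\alpha^2)\|e\|_K\le(1+9\alpha)\|e\|_K$.

(2) Suppose $k_0=0$ and $\hat m=G$. Then Lemma 4.1 gives the claim directly.

(3) In the remaining case, $k_0\ge1$ and $\hat m<2G^2k_0$. Put $u=\theta-\theta^{(\hat m)}$. By (2), there is $\zeta\in\mathcal H(2\lambda)$ such that

$$
\|u+\zeta\|_K\le\|e\|_K+2G^3\lambda k_0/K . \tag{7}
$$

If $K<6G^2k_0$, then (5) gives $\|\zeta\|_K\le6\lambda\le36G^2\lambda k_0/K$, and the claim follows.

Otherwise $\hat m\le K$, so $u$ has at most $k_1=3Gk_0$ nonzero entries. Choose a power of two $m\in[3G^2k_0,6G^2k_0)$, and note that $m\le K$. The Cauchy–Schwarz inequality on each block gives

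$$
\|P_mu\|_K^2\le(k_1/m)\|u\|_K^2\le\|u\|_K^2/G .
$$

Using (5) for $\zeta$, we obtain

$$
\begin{aligned}
(1-1/G)\|u\|_K^2&\le\langle u,(1-P_m)(u+\zeta)\rangle_K-\langle u,(1-P_m)\zeta\rangle_K\\
&\le\|u\|_K\big\{\|u+\zeta\|_K+4\lambda\sqrt{mk_1}/K\big\}.
\end{aligned}
$$

Here $4\sqrt{mk_1}\le17G^{3/2}k_0$. The claim now follows from (7), because $(1-1/G)^{-1}\le1+9\alpha$ and $(1-1/G)^{-1}(2G^3+17G^{3/2})\le5G^3$. □

**Proof of Lemma 2.2.** Let $\Delta=v-\beta(\tau)\neq0$. Condition (C1) implies $E(\mathbf x^Ta)^2\le M$ for every unit vector $a$. The upper bound on the density gives

$$
|a^Tg_\tau(v)|\le M\,E|\mathbf x^Ta||\mathbf x^T\Delta|\le M^2\|\Delta\| .
$$

Put $Z=|\mathbf x^T\Delta|/\|\Delta\|$ and $z_0=(2M^3)^{1/2}$. Then $EZ^21\{Z\le z_0\}\ge1/M-M^2/z_0^2=1/(2M)$. For $\|\Delta\|\le2M$, the lower bound on the density gives

$$
\Delta^Tg_\tau(v)\ge M^{-1}E\big[|\mathbf x^T\Delta|\min(|\mathbf x^T\Delta|,1/M)\big]\ge\mu\|\Delta\|^2,\qquad\mu=\frac1{4M^4z_0}. \tag{8}
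$$

Expanding the square proves the contraction, with $\eta=\mu/M^4$ and $\kappa_0=(1-\mu^2/M^4)^{1/2}$.

Next, $g_\tau\{\beta(u)\}=(u-\tau)E\mathbf x$ and $\|E\mathbf x\|\le\sqrt M$. The score is the gradient of a convex function, so its directional derivative along a ray is nondecreasing. Thus (8) implies

$$
\mu\min\{\|\beta(u)-\beta(\tau)\|,2M\}\le\sqrt M\,|u-\tau| .
$$

This proves the Lipschitz bound with $L=\sqrt M/\mu$ for nearby levels. Subdividing the interval proves it for all levels. □

We now fix $G$ so large that $\kappa=(1+9\alpha)\kappa_0<1$.

**Proof of Lemma 2.3.** We have $|W|\le2$. By (C2),

$$
E\{|\psi_\tau(v)-\psi_u(v')|\mid\mathbf x\}\le M|\mathbf x^T(v-v')|+|\tau-u| .
$$

Hence, in both cases of the lemma, $E(|W|\mid\mathbf x)$ has $L_2$ norm at most $(M^{3/2}L+1)h$. Condition (C1) gives $EX_j^{2l}\le2(2l)!M^{2l}\le2(l!)^2(2M)^{2l}$. The Cauchy–Schwarz inequality then yields

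$$
E|X_jW|^l\le l!\,B^lh,\qquad l\ge2,
$$

where $B$ depends only on $M$. Under this moment condition, Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) bounds the deviation of the batch mean by

$$
2B(hx/n_r)^{1/2}+Bx/n_r
$$

with probability at least $1-2e^{-x}$. Take $x=7\log\bar p$. Then $x/n_r\le28r^2\sigma^2$ and $r\sigma\le\sqrt\sigma\le\sqrt h$. The lemma holds with $C_0=40B$. □

**Proof of Theorem 2.4.** At step $r$, the current matrix $\Gamma\in\mathcal K$ is independent of batch $r$. Let $\Xi$ have columns $-\eta\{\hat g_{r,\tau_k}(\Gamma_k)-g_{\tau_k}(\Gamma_k)\}$. Conditionally on $\Gamma$, apply Lemma 2.3 to each row mean with $h=1$, and to each contrast $D_J$ with $h=|J|/K$. There are $R(p+1)K\le2\bar p^3$ applications in all. With probability at least $1-4\bar p^{-2}$, every row of $\Xi$ therefore lies in $\mathcal H(\lambda_r)$ at every step. We work on this event, which does not depend on $\gamma$.

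Let $B^*\in\mathcal K$ have columns $\beta(\tau_k)$, so that $\|B^*-\beta\|_\nu\le L\sigma$. Given $\gamma$, define a matrix $\Theta$ as follows. Its intercept row is that of $B^*$. For $j\ge1$, set $\Theta_{jk}=\beta_j(\tau_k)$ if $\gamma_j$ is nonzero on at least half of cell $k$, and set $\Theta_{jk}=0$ otherwise.

The fraction of nonzero entries in row $j\ge1$ is at most $2\nu\{\gamma_j\ne0\}$. If an entry was set to zero, then $\beta_j(\tau_k)^2$ is at most twice the cell average of $\{\beta_j(\tau_k)-\gamma_j\}^2$. Thus

$$
\|B^*-\Theta\|_K\le\sqrt2\,\|B^*-\gamma\|_\nu\le\sqrt2\,(\|\gamma-\beta\|_\nu+L\sigma). \tag{9}
$$

Let $d_r$ and $d_{r-1}$ be the values of $\|\Gamma-B^*\|_K$ before and after step $r$. Write $V=\Theta+\Xi+F$. The $k$th column of $F$ is

$$
\{\Gamma_k-\eta g_{\tau_k}(\Gamma_k)-\beta(\tau_k)\}+\{\beta(\tau_k)-\Theta_k\}.
$$

By (C3) and Lemma 2.2, $\|F\|_K\le\kappa_0d_r+\|B^*-\Theta\|_K$. Apply Lemma 2.1 to each row and combine the bounds by Minkowski's inequality. The denoised matrix is within

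$$
(1+9\alpha)\|F\|_K+5G^3\lambda_r\{1+4\omega(\gamma)\}^{1/2}
$$

of $\Theta$. Projection onto $\mathcal K$ does not increase the distance to $B^*$, so

$$
d_{r-1}\le\kappa d_r+C\|B^*-\Theta\|_K+Cr\sigma\{1+\omega(\gamma)\}^{1/2}. \tag{10}
$$

A projection error of at most $\sigma$ is absorbed in the last term. Now $d_R\le M$, $\kappa^R\le\sigma$ and $\sum_rr\kappa^{r-1}<\infty$. Iterating (10) and using (9) gives

$$
\|\hat\beta-\beta\|_\nu\le d_0+L\sigma\le C\|\gamma-\beta\|_\nu+C\sigma\{1+\omega(\gamma)\}^{1/2}.
$$

The squared error is always at most $4M^2$, and $\bar p^{-2}\le\sigma^2$. The bound in expectation follows. □

**Proof of Theorem 2.5.** Define $\Xi$ as above, using the new levels. Apply Lemma 2.3 to single entries and to differences of two entries. Over all $K$ runs there are at most $K\cdot R(p+1)K^2\le2\bar p^5$ applications. With probability at least $1-4\bar p^{-2}$, every noise row at step $r$ of every run satisfies

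$$
|\xi_i|\le\lambda,\qquad|\xi_i-\xi_l|\le\lambda\sqrt h,\qquad\text{where }\lambda=\lambda_r .
$$

Consider a row $v=\theta+\xi+e$. For arbitrary $\theta$, the output is within $G\lambda$ of $v$, so its error is at most

$$
\|e\|_K+(G+1)\lambda . \tag{11}
$$

If $\theta$ has $k_0\le K/G^2$ nonzero entries, we claim that the error is at most

$$
(1+5\alpha)\|e\|_K+4\lambda(hk_0/K)^{1/2}. \tag{12}
$$

Lemma 4.1 gives (12) for $\theta'$. If $\theta'$ is rejected, then

$$
G\lambda<\|v-\theta'\|_K\le(2+5\alpha)\|e\|_K+(1+4/G)\lambda .
$$

Hence $\lambda\le4\|e\|_K/G$, and the output $v$ has error at most $\|e\|_K+\lambda\le(1+5\alpha)\|e\|_K$. This proves the claim.

Fix a run, and let $B^*$ contain the true coefficients at its $K$ levels. It belongs to the modified constraint set. Let $\Theta$ equal $B^*$ at the copies of $\tau_k$. On the cells of $I$, define $\Theta$ as in the preceding proof with $\gamma=\beta$. The argument for (9) gives $\|B^*-\Theta\|_K\le C\sigma$.

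If $w_j\le w$, the number of nonzero entries in row $j$ of $\Theta$ is at most

$$
K/(2G^2)+2wK'/h\le K/G^2 .
$$

Use (12) for these rows and (11) for the other $1+q_0$ rows. Each column of $\Theta$ has at most $q$ nonzero slopes, so the ratios $k_0/K$ in (12) sum to at most $q$. The argument for (10) now gives

$$
d_{r-1}\le\kappa d_r+Cr\sigma(1+q_0+qh)^{1/2}.
$$

Thus $d_0^2\le C(1+q_0+qw)\sigma^2$. The copies of $\tau_k$ form a fraction $1/(2G^2)$ of the columns, so $\|\tilde\beta(\tau_k)-\beta(\tau_k)\|^2\le2G^2d_0^2$. The Lipschitz bound extends this to the whole cell. The bound in expectation follows as before. □

**Proof of Corollary 2.6.** Every index counted in $\mathcal E_s(\tau)$ satisfies $|\tilde\beta_j(\tau)-\beta_j(\tau)|\ge s/2$. Hence $\mathcal E_s(\tau)\le4\|\tilde\beta(\tau)-\beta(\tau)\|^2/s^2$. □

**Proof of Theorem 3.1.** *Upper bounds.* Theorem 2.4 gives the bound in (a). It also gives the first bound in (b), since $\omega\le qw$ and $qw\ge1$.

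For the second bound in (b), conditions (1) and (C2) imply that $\tau\mapsto\mathbf x^T\beta(\tau)$ is $M$-Lipschitz for every sign vector $\mathbf x$. Maximizing over the signs gives $\|\beta(\tau)-\beta(u)\|_1\le M|\tau-u|$. This use of the vertices of a cube is familiar from noncrossing constraints (Bondell, Reich and Wang, 2010).

Take an interval $I\subset\mathcal T$ containing $\tau$ with $\nu(I)=2w$. Each slope vanishes on at least half of $I$, so

$$
\sum_{j\ge1}|\beta_j(\tau)|\le\frac2{\nu(I)}\int_I\|\beta(\tau)-\beta(u)\|_1\,d\nu(u)\le4Mw .
$$

Obtain $\gamma$ from $\beta$ by setting to zero all slope values of magnitude at most $t=\sigma\sqrt w$. Then $\|\gamma-\beta\|_\nu^2\le4Mwt$ and $\omega(\gamma)\le4Mw^2/t$. Theorem 2.4 gives risk at most $C(\sigma^2+w^{3/2}\sigma)\le Cw^{3/2}\sigma$.

*Lower bound in (b).* Put

$$
q'=\min(q,\lfloor\sqrt w/\sigma\rfloor),\qquad H=\lceil1/w\rceil,\qquad N=q'H,\qquad a=c_1\sigma/\sqrt w,
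$$

where $c_1\le1/2$ is a small constant. Then $q'a\le1/2$ and $N\le2\sigma^{-4/3}\le n$. Form $N$ disjoint groups of $D=\lfloor p/N\rfloor\ge\lfloor\sqrt p\rfloor$ covariates. Assign $q'$ groups to each of the $H$ intervals. Choose one covariate uniformly and independently from each group, and let these choices form the sets $A_i$ in (3). Every resulting distribution lies in $\mathcal P(q,w)$.

Fix a group and condition on the choices in all other groups. Let $Q_0$ be the quantile function with this group's term omitted. Choosing $j$ gives $Q=Q_0+X_j\varphi$, where $\varphi(u)=a\ell\phi\{(u-t_i)/\ell\}$. Both $Q'$ and $Q_0'$ lie in $[1/2,3/2]$, and $|Q_0''|\le Cq'a/\ell\le C/\ell$.

If $y=Q(u)=Q_0(u_0)$, then $|u-u_0|\le2a\ell$. The conditional densities therefore satisfy

$$
|f(y)-f_0(y)|=\Big|\frac1{Q'(u)}-\frac1{Q_0'(u_0)}\Big|\le4\big(a+2a\ell\|Q_0''\|_\infty\big)\le Ca .
$$

They agree outside an interval of length $\ell\le w$, and $f_0\ge2/3$ on $[0,1]$. The Kullback–Leibler divergence for one observation is at most the chi-squared divergence, which is at most $Ca^2\ell$. For the whole sample it is at most

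$$
Cna^2\ell\le Cc_1^2\log p\le(\log D)/4,
$$

provided $c_1$ is small. Since $D\ge16$, Fano's inequality shows that every rule misidentifies the chosen covariate with probability at least $1/2$.

Given an estimator, identify the chosen covariate by minimum $\|\cdot\|_\nu$ distance on the coordinates of the group. Two different choices are at distance $\sqrt2\|\varphi\|_\nu$. A wrong identification thus implies squared error at least $\|\varphi\|_\nu^2/2$ on those coordinates. Also $\|\varphi\|_\nu^2\ge(a\ell/8)^2/(2H)\ge c\sigma^2w^2$. Summing over the groups, the Bayes risk is at least

$$
N\|\varphi\|_\nu^2/4\ge c\,q'w\sigma^2\ge c\min(qw\sigma^2,\ w^{3/2}\sigma).
$$

*Part (c).* Here $q'=q$. On the middle half of its interval, a chosen coefficient equals $a\ell/8\ge c\sigma\sqrt w=s$. Given a selector, identify in each group the covariate that is selected on the largest portion of this middle half. If the identification is wrong, the false selections of that covariate and the misses of the true one have total measure at least $1/(2H)$. Fano's bound gives $E\int\mathcal E_s\,d\nu\ge N/(4H)=q/4$.

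*Lower bound in (a).* Use $N=\lfloor\omega_0\rfloor\le n$ groups and the model $Y=c_1\sigma\sum_{l=1}^NX_{j_l}+Z$, where $Z$ is independent standard normal noise and $j_l$ is the choice from group $l$. It belongs to $\mathcal P$ for large $M$, and $\omega=N$. Omitting one term gives sample divergence $c_1^2(\log p)/2$. The same argument yields Bayes risk at least $Nc_1^2\sigma^2/4$. □

**Proof of Proposition 3.2.** Let $d=1+|A(\tau)|$. Let $\mathbf z_i\in\mathbb R^d$ contain the intercept and the active covariates of observation $i$. Put

$$
\epsilon_i=Y_i-\mathbf x_i^T\beta(\tau),\qquad S=\frac1n\sum_i\mathbf z_i(\tau-1\{\epsilon_i<0\}),\qquad\hat\Sigma=\frac1n\sum_i\mathbf z_i\mathbf z_i^T .
$$

By the identity of Knight (1998), moving the active coefficients from their true values by $v$ changes the empirical loss by

$$
\Lambda(v)=-S^Tv+\frac1n\sum_i\int_0^{\mathbf z_i^Tv}\big(1\{\epsilon_i\le t\}-1\{\epsilon_i\le0\}\big)\,dt .
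$$

Each integral is nonnegative. Condition (C1) and $d\le n$ give $E\|S\|^2\asymp d/n$ and

$$
E(S^T\hat\Sigma S)=\frac{\tau(1-\tau)}nE\operatorname{tr}(\hat\Sigma^2)\le\frac{M^2(d+d^2/n)}n\le\frac{Cd}n .
$$

Condition on the covariates and on the signs of the errors. Then $S$ is fixed, and each $\epsilon_i$ has density at most $M/\min(\tau,1-\tau)$. For a sufficiently small constant $c_2>0$, it follows that

$$
E\Lambda(c_2S)\le-c_2E\|S\|^2+Cc_2^2E(S^T\hat\Sigma S)\le-cd/n .
$$

The oracle error $\hat\Delta$ minimizes $\Lambda$, so $\Lambda(c_2S)\ge\Lambda(\hat\Delta)\ge-\|S\|\|\hat\Delta\|$. Hence $cd/n\le(E\|S\|^2)^{1/2}(E\|\hat\Delta\|^2)^{1/2}$, which proves the claim. □

The last lemma supplies the starting value. When it is applied to a separate half of the sample, (C3) holds with probability tending to one after $M$ is enlarged.

**Lemma 4.2** *Assume (C1) and (C2). Let $\lambda/\sigma\to\infty$ and $\lambda^2(1+\omega)\to0$. Fix $\tau\in\mathcal T$, and let $b$ minimize $n^{-1}\sum_i\rho_\tau(Y_i-\mathbf x_i^Tv)+\lambda\|v\|_1$. Then $\sup_{u\in\mathcal T}\|b-\beta(u)\|\le C$ with probability tending to one.*

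**Proof.** Obtain $b^*$ from $\beta(\tau)$ by retaining only the intercept and the covariates with $w_j>1/2$. It has at most $1+4\omega$ nonzero entries. Each discarded coefficient vanishes on at least half of $\mathcal T$, so

$$
\|b^*-\beta(\tau)\|^2\le2\int\|\beta(\tau)-\beta(u)\|^2d\nu(u)\le2L^2 .
$$

By (8) and convexity, the excess population loss at any $v$ is at least $\mu(\|v-\beta(\tau)\|-1)/2$. At $b^*$ it is at most $\sqrt{2M}\,L$. Moving from $b^*$ to $b^*+\Delta$ therefore increases the penalized population loss by at least

$$
\frac\mu2\|\Delta\|-C_1+\lambda\|\Delta\|_1-2\lambda(1+4\omega)^{1/2}\|\Delta\|\ge\frac\mu4\big(\|\Delta\|+\lambda\|\Delta\|_1\big)-C_1
$$

for large $n$, where $C_1$ is a constant. The increase is at least one on the sphere $\|\Delta\|+\lambda\|\Delta\|_1=C_2$, where $C_2=4(C_1+1)/\mu$.

Let $\varsigma_i$ be independent random signs. By symmetrization and contraction, the expected supremum of the absolute difference between the empirical and population increases on this sphere is at most

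$$
\frac{4C_2}\lambda\,E\Big\|\frac1n\sum_i\varsigma_i\mathbf x_i\Big\|_\infty\le\frac{C\sigma}\lambda\to0 .
$$

The last inequality follows from (C1) and Bernstein's inequality. With probability tending to one, the empirical increase is thus positive on the whole sphere. By convexity, $\|b-b^*\|\le C_2$. The Lipschitz bound of Lemma 2.2 completes the proof. □
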